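\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,booktabs,enumitem,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}\newcommand{\C}{\mathcal C}\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}\newcommand{\eps}{\varepsilon}\newcommand{\st}{\mathfrak s}
\newcommand{\exc}{\mathcal E}\newcommand{\Ot}{\widetilde O}\newcommand{\TN}{\mathrm{TN}}
\setlist[itemize]{leftmargin=*,itemsep=1.5pt,topsep=2pt}
\title{Minimax Active Learning under Tsybakov Noise\\ with Finite Unlabeled Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning saves labels by choosing which examples to annotate. Under Tsybakov noise, however, the best general label bounds query nearly identical examples repeatedly, and finding them can take an enormous unlabeled pool. Hanneke and Yang asked how large the pool must be, and Hanneke conjectured that the passive sample size suffices for their bounds. We prove that it does, for every VC class and every noise exponent $\alpha$. A selective design covers the unknown reliability levels of the pool without locating them. For $\alpha\le1/2$, it attains the minimax label complexity of every class up to logarithms. For $\alpha>1/2$, it can lose a factor equal to the VC dimension $d$, and we show that this loss is unavoidable even with exponentially large pools. A sparse-parity class needs $\Ot(1/\eps)$ labels with an unlimited pool, but $\widetilde\Theta(d/\eps)$ labels at every pool size from the passive one to about $\exp(\eps^{-\zeta})$, where $d=\widetilde\Theta(\eps^{-\zeta})$ and $\zeta=(2\alpha-1)/7$. The separation transfers the contrast between structured and diffuse reliability in selective verification to classes of bounded VC dimension. All results are information-theoretic.
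\end{abstract}

\section{Introduction}

Unlabeled examples are usually cheap, but their supply is finite. This matters when labels are noisy. A learner with many copies of an example can measure how reliable its label is and abandon it if the answer is too expensive. A learner with one copy sees a single noisy bit. The label savings promised by a minimax theorem may therefore depend on a pool that nobody can collect.

Hanneke and Yang \cite{hy} showed that active learning improves on passive learning for every VC class under Tsybakov noise. Their algorithm uses repeated queries from an inexhaustible pool, and they left open how many unlabeled examples suffice to obtain the minimax label complexity \cite[Section~2]{hy}. Hanneke \cite{avid} later conjectured that their near-optimal bounds can be reached with the passive sample size, up to logarithms. These are two different targets, because the upper and lower bounds of \cite{hy} differ by as much as the VC dimension when the noise is low. We determine whether a passive-size pool suffices for each.

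Our starting point is Wu's analysis of bandits with selectively verified feedback \cite{wu}. There, purchased outcomes are informative only on an unknown set of mass $\rho$. A design can cover all candidate sets without knowing the true one. A structured family can be searched with about $1/\rho$ purchases, whereas a diffuse family whose states do not repeat needs $1/\rho^2$. We use the covering principle for our upper bound. For our lower bound, we construct a single concept class that behaves as structured on an unlimited pool and as diffuse on an exponentially large finite one.

For example, suppose that the positive examples form a $\rho$ fraction of one unknown block, and that labels are flipped with probability $1/4$. With duplicates, a learner can test a block by denoising about $1/\rho$ of its points. If the available labels behave independently, it must instead detect a shift of order $\rho$ in their mean. The difficulty is to enforce this independence for every selection from a huge pool while keeping the class easy to learn under every marginal distribution.

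The paper establishes three results.
\begin{itemize}
\item One algorithm attains the Hanneke--Yang label bound, including its dependence on the star number, from a pool of the size used by passive empirical risk minimization.
\item For $\alpha\le1/2$, this pool is enough to attain the minimax label complexity of every class up to logarithms. For $\alpha>1/2$, it loses at most a factor $\Ot(d)$.
\item For every $\alpha>1/2$, there are classes that lose this full factor on all pools of size up to $\exp(\eps^{-\Omega(1)})$. Hence no pool size polynomial in $d/\eps$ suffices for near-minimax learning of every class.
\end{itemize}

\section{Related work}

\textbf{Minimax active learning.} The bounds of \cite{hy} adapt the repeated-query method of K\"a\"ari\"ainen \cite{kaariainen} to varying noise levels. Disagreement-based learners use passive-size pools, but pay a disagreement coefficient that can cancel their entire advantage \cite{survey}. The AVID algorithm removes that coefficient from the leading agnostic term \cite{avid}. The conjecture in \cite{avid} proposes extending AVID to Tsybakov noise. We prove the conjectured label and pool guarantees with a different algorithm.

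\textbf{Selective verification and experimental design.} Importance-weighted sampling and elimination with optimized designs are established tools \cite{iwal,aced}. Our algorithm is closest to ACED \cite{aced}, whose Tsybakov bound retains the disagreement coefficient. The new step is a comparison design showing that the optimized design is much cheaper. Our lower bound follows the plan of Wu's diffuse converse \cite{wu}: suppress information from repetitions, bound the posterior signal at each new query, and couple back to the true law. The value of revisiting an item is also central to adaptive mixture estimation \cite{leevaliant}.

\textbf{Sparsification.} Brakensiek and Guruswami \cite{bg} sparsify a set family in terms of its non-redundancy, which is the star number centered at the empty set. Their proof applies Gilmer's entropy method \cite{gilmer} to unions. Proposition~\ref{prop:layers} is a layered form of their decomposition theorem. We include a short proof using superimposed codes \cite{ks}, with weaker logarithmic factors.

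\textbf{The cost of unlabeled data.} Sabato and Hess separate streams from pools \cite{sabato}, and Camilleri et al.\ trade labels against stream length in best-arm identification \cite{camilleri}. Recent work compares pools with membership queries \cite{wangdughmi,sharma}. Union bounds over all small subsets of a pool appear in active property testing \cite{bbby}. We compare two pool sizes for the same class and noise model, taking the worst distribution separately for each.

\section{Problem formulation}
\subsection{Pool protocol and objective}
Let $\C$ be a class of at least three classifiers $\mathcal X\to\{\pm1\}$ with finite VC dimension $d$. We make the usual measurability assumptions. The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d.\ from an unknown law $P$. A learner sees all $X_i$, adaptively requests at most $q$ of the $Y_i$, and returns an arbitrary classifier. It may be randomized. Requesting the same index twice gives the same label.

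We assume that a Bayes classifier $f^\star$ belongs to $\C$. The \emph{reliability} of a point is $w(x)=|\E[Y\mid X=x]|$, and the excess error of $h$ is
\[
\exc(h)=\E\bigl[w(X)\ind\{h(X)\ne f^\star(X)\}\bigr].
\]

\subsection{Label reliability and class complexity}
For $a\ge1$ and $0<\alpha<1$, let $\TN(a,\alpha)$ contain the laws with $f^\star\in\C$ and
\begin{equation}\label{eq:tn}
P\{w(X)\le\gamma\}\le M(\gamma):=\min\bigl\{1,(a\gamma^\alpha)^{1/(1-\alpha)}\bigr\}\qquad\text{for all }\gamma>0.
\end{equation}
This set lies between the Tsybakov classes of \cite{hy} with parameters $a$ and $2a$. Let $\Lambda_n$ be the least $q$ for which some learner with pool size $n$ has excess error at most $\eps$ with probability at least $1-\delta$ under every such law. It is nonincreasing in $n$, and $\Lambda_\infty$ is the usual minimax label complexity.

The \emph{star number} $\st$ is the supremum of all $s$ for which there are points $x_1,\ldots,x_s$ and classifiers $h_0,\ldots,h_s\in\C$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. It satisfies $d\le\st\le\infty$.

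\subsection{Benchmarks and scope}
Throughout, $\eps,\delta\in(0,1/4]$ and $a\eps^\alpha\le1$. The notation $\Ot$ hides a universal constant and a universal power of $\ln(d/(\eps\delta))$. For a sufficiently large universal $c_0\ge2$, define
\begin{align*}
n_0&=\bigl\lceil c_0\,a\,\eps^{\alpha-2}\bigl(d\ln(1/\eps)+\ln(1/\delta)\bigr)\bigr\rceil,\\
Q&=a^2\eps^{2\alpha-2}\,d\,\min\Bigl\{\frac{\st}{d},\frac1{a^{1/\alpha}\eps}\Bigr\}^{[2\alpha-1]_+},
\end{align*}
where $[x]_+=\max\{x,0\}$. The quantity $n_0$ is the classical sample size for empirical risk minimization. Up to logarithms, it is necessary even when every label is revealed \cite{mn,hy}.

Hanneke and Yang \cite{hy} prove $\Lambda_\infty=\Ot(Q)$. For $a\ge4$, $\eps<1/(24a^{1/\alpha})$, and $\delta\le1/24$, they also prove
\begin{equation}\label{eq:hylower}
\Lambda_\infty\ge c\,a^2\eps^{2\alpha-2}\max\Bigl\{d,\ \min\Bigl\{\st,\frac1{a^{1/\alpha}\eps}\Bigr\}^{[2\alpha-1]_+}\Bigr\}
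\end{equation}
with a universal $c>0$. We count labels and unlabeled examples only. We make no claim of computational efficiency and do not optimize logarithmic factors.

\section{Selective Labeling on a Passive-Size Pool}
\subsection{Reliability coverage and design selection}
Fix the pool and a label vector $\bm y$. A \emph{design} $\bm p\in\{0,1/n,\ldots,1\}^n$ requests each index $i$ independently with probability $p_i$. The number of mistakes of $h$ and its estimate are
\[
R(h)=\sum_{i=1}^n\ind\{h(X_i)\ne y_i\},\qquad
\widetilde R(h)=\sum_{i\text{ requested}}\frac{\ind\{h(X_i)\ne y_i\}}{p_i}.
\]
Put $T=\lceil\log_2(2/\eps)\rceil$ and $\delta'=\delta/(4T)$. For a finite $V\subseteq\C$ and $D>0$, call $\bm p$ \emph{admissible for $(V,D)$} if, for every $\bm y\in\{\pm1\}^n$,
\begin{equation}\label{eq:admissible}
\Pr\Bigl\{\max_{h,g\in V}\bigl|\widetilde R(h)-\widetilde R(g)-R(h)+R(g)\bigr|>D/4\Bigr\}\le\delta'.
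\end{equation}
The condition can be checked without labels, and $\bm p\equiv1$ always satisfies it.

\begin{algorithm}[H]
\caption{\texttt{Admissible-Design-Elimination}}\label{alg:main}
\begin{enumerate}[leftmargin=*,label=\arabic*.,itemsep=1pt]
\item \textbf{Input:} $\C,\eps,\delta$, and the pool $X_1,\ldots,X_n$.
\item \textbf{Initialize:} $D\gets n$. Let $V$ contain one classifier for each labeling of the pool by $\C$.
\item \textbf{For} $t=1,\ldots,T$ \textbf{do}
\item \quad Choose a design admissible for $(V,D)$ that minimizes $\sum_ip_i$.
\item \quad Request labels according to this design, using fresh coins, and compute $\widetilde R$.
\item \quad Set $V\gets\{h\in V:\widetilde R(h)\le\min_{g\in V}\widetilde R(g)+D/4\}$, then $D\gets D/2$.
\item \textbf{Return:} any $h\in V$.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Empirical accuracy]\label{prop:erm}
For every pool and label vector, with probability at least $1-\delta/4$ the following holds initially and after every round: $V$ contains a minimizer of $R$ over $\C$, and $R(h)\le\min_{\C}R+D$ for all $h\in V$.
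\end{proposition}
Appendix~\ref{proof:erm} gives the induction.

It remains to exhibit a cheap admissible design. This comparison design may depend on $w$ and $f^\star$, since the algorithm never has to identify it. Among points of reliability about $\gamma$, a surviving classifier differs from $f^\star$ on only $\Ot(D/\gamma)$ points. Uniform sampling within that level then gives a cost controlled by $d$. A cost controlled by $\st$ requires a finer partition. For a set family $\F$, write $\F|_L=\{A\cap L:A\in\F\}$ for its traces on $L$.

\begin{proposition}[Layered coverage, after \cite{bg}]\label{prop:layers}
Let $\F\ni\varnothing$ be a family of subsets of $G$, where $|G|\le n$ and every member has size at most $K$, for some $K\ge1$. Suppose that, for some integer $s\ge1$, no set of $s+1$ points has all its singletons among the traces of $\F$. Then $G$ has a partition $L_0,\ldots,L_{\bar r}$ with $\bar r\le\lceil\log_2n\rceil$ and
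\[
|L_r|=O\bigl(2^rs\ln^5(en)\bigr)\quad(r\ge0),\qquad
\ln\bigl|\F|_{L_r}\bigr|\le4K2^{-r}\quad(r\ge1).
\]
\end{proposition}
Larger layers thus carry fewer patterns and can be sampled more sparsely. See Appendix~\ref{proof:layers}.

\subsection{Finite-sample guarantee with a hard label cap}

\begin{theorem}[Passive-size pools attain the Hanneke--Yang bound]\label{thm:upper}
For every $P\in\TN(a,\alpha)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} on a pool of size $n_0$ requests $\Ot(Q)$ labels and returns $h\in\C$ with $\exc(h)\le\eps$. Stopping it at that label cap gives
\[
\Lambda_{n_0}=\Ot(Q).
\]
\end{theorem}
Appendix~\ref{proof:upper} shows that reliability level $\gamma$ costs $\Ot(\min\{dM(\gamma)/(\gamma\eps),\ \st/\gamma^2\})$ labels and maximizes over the relevant levels. The parameters $a$ and $\alpha$ are used only to choose the pool size and the cap.

Dividing $Q$ by the lower bound \eqref{eq:hylower} gives a comparison for each individual class.

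\begin{corollary}[Maximal value of additional unlabeled data]\label{cor:ratio}
In the parameter range of \eqref{eq:hylower}, every class satisfies
\[
\frac{\Lambda_{n_0}}{\Lambda_\infty}=
\begin{cases}\Ot(1),&\alpha\le1/2,\\ \Ot(d),&\alpha>1/2.\end{cases}
\]
\end{corollary}

\section{Adaptive limits and pool sensitivity}
\subsection{A sparse-parity family}
The diffuse family in \cite{wu} consists of all subsets of a given density. Used as a concept class, its VC dimension would grow with the domain, and it would be hard to learn even with duplicates. We replace it by sparse parities. Within a block, they span a linear space whose dimension is only logarithmic in the pool size.

Fix integers $k\ge300$ and $n\ge1$, and put
\[
m=k^2,\qquad b=\lceil k^4\ln(n+1)\rceil,\qquad B=\lfloor1/(20k\eps)\rfloor .
\]
The instance space is $[B]\times[m]^b$. A point $(j,z)$ lies in \emph{block} $j$ and has the $b$ \emph{features} $\phi(z)=\{(g,z_g):g\in[b]\}$. For $i\in[B]$ and $A\subseteq[b]\times[m]$, define
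\begin{equation}\label{eq:class}
h_{i,A}(j,z)=\begin{cases}+1,&j=i\text{ and }|A\cap\phi(z)|\text{ is odd},\\-1,&\text{otherwise},\end{cases}
\qquad \C=\{h_{i,A}:i\in[B],\ |A|\le2k\}.
\end{equation}
When $|A|$ is of order $k$, the positive points occupy a fraction $\rho$ of order $1/k$ of block $i$.

\subsection{Repeated and diffuse observations}
With duplicates, searching all blocks costs about $B/\rho$ labels, which is of order $1/\eps$. The next theorem shows that a pool of size $n$ forces a cost of order $B/\rho^2$, or $k/\eps$. The converse allows the learner to inspect the whole pool and to return a classifier outside $\C$.

\begin{theorem}[Finite-pool separation]\label{thm:lower}
Let $1/2<\alpha<1$, $a\ge2$, and $k^6\ln(n+1)\le\eps^{1-2\alpha}$. The class \eqref{eq:class} has $d=O(k\ln(1/\eps))$ and, for a universal $c>0$,
\[
\Lambda_\infty=\Ot\Bigl(\frac{a^2}{\eps}\Bigr),\qquad \Lambda_n\ge\frac{ck}{\eps}.
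\]
\end{theorem}
Appendix~\ref{proof:lower} obtains the first bound from sequential sign tests and the second from a posterior bound that holds after every history. The second bound uses only a known uniform marginal and independent label flips of probability $1/4$.

\begin{corollary}[Exponential pools can be necessary]\label{cor:exp}
Fix $1/2<\alpha<1$, $a\ge2$, and $\delta\le1/4$, and put $\zeta=(2\alpha-1)/7$. For every sufficiently small $\eps$, there is a finite class with $d=\widetilde\Theta(\eps^{-\zeta})$ such that $\Lambda_\infty=\Ot(1/\eps)$, while
\[
\Lambda_n=\widetilde\Theta(d/\eps)\qquad\text{for all }\ n_0\le n\le\exp(\eps^{-\zeta})-1 .
\]
The hidden constants may depend on $a$.
\end{corollary}
See Appendix~\ref{proof:exp}. Both the threshold $\alpha=1/2$ and the factor $d$ in Corollary~\ref{cor:ratio} are therefore sharp, the latter up to logarithms.

The class depends on $\eps$. Corollary~\ref{cor:ratio} shows that this is necessary for a polynomial separation. We do not determine the best exponent $\zeta$, or whether a singly exponential pool always suffices.

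\appendix
\section{Proofs}
We use one form of the Chernoff bound repeatedly. If $S$ is a sum of independent variables with values in $[0,U]$, then $\E e^{S/U}\le e^{(e-1)\E S/U}$, and hence
\begin{equation}\label{eq:chernoff}
\Pr\{S\ge2\E S+Ux\}\le e^{-x}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:erm}}\label{proof:erm}
Fix the labels. Each round uses fresh coins, so its conditional probability of the event in \eqref{eq:admissible} is at most $\delta'$. With probability at least $1-\delta/4$, none of these events occurs.

The claim holds initially. Suppose it holds before a round, and let $\widehat h\in V$ minimize $R$. Then $\widetilde R(\widehat h)-\widetilde R(g)\le D/4$ for all $g\in V$, so $\widehat h$ survives. Every survivor $h$ satisfies
\[
R(h)-R(\widehat h)\le\widetilde R(h)-\widetilde R(\widehat h)+D/4\le D/2.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:layers}}\label{proof:layers}
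\textbf{Entropy of a sparse distribution.} We first show that there is $S=\Theta(s\ln^4(en))$, $S\ge1$, with the following property. If $t\le n$ is a positive integer and a law $\mu$ on $\F$ covers each point with probability at most $1/t$, then its entropy in nats satisfies
\begin{equation}\label{eq:entropy}
H(\mu)\le S/t.
\end{equation}
If unions of members of $\F$ shatter a set, each singleton of that set is the trace of a union, and therefore of a single member. The unions thus have VC dimension at most $s$. By Sauer's lemma there are at most $(n+1)^s$ of them.

For each integer $\nu\ge0$, fix a list of $\lceil e(\nu+1)^2\ln(t+1)\rceil$ subsets of $[t]$ such that, whenever $I\subseteq[t]$, $|I|\le\nu$, and $i\in[t]\setminus I$, some listed set contains $i$ and avoids $I$. Such a list exists. A random subset of density $1/(\nu+1)$ works for a given $(i,I)$ with probability at least $1/(e(\nu+1))$, and there are fewer than $(t+1)^{\nu+1}$ pairs.

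Draw $A_1,\ldots,A_t$ independently from $\mu$, and let $\nu$ be the largest number of them containing a common point. Each point has expected multiplicity at most one, so \eqref{eq:chernoff} and a union bound give $\E(\nu+1)^2=O(\ln^2(en))$. Record $\nu$ and, for every set $J$ in its list, the union $\bigcup_{j\in J}A_j$. A point belongs to $A_i$ exactly when it belongs to all recorded unions with $i\in J$. The record therefore determines the sample, and
\[
tH(\mu)\le\ln(t+1)+\E\bigl\lceil e(\nu+1)^2\ln(t+1)\bigr\rceil\,s\ln(n+1)=O(s\ln^4(en)).
\]
This proves \eqref{eq:entropy}. It also applies to $\F|_L$ for every $L\subseteq G$.

\textbf{Constructing the layers.} For $L\subseteq G$ and $0<\beta\le1$, let
\[
Z_\beta(L)=\sum_{A\in\F|_L}e^{\beta|A|}\ge1,
\]
where the sum is over distinct traces. Let $\mu_{\beta,L}$ give $A$ probability $e^{\beta|A|}/Z_\beta(L)$. Let $\bar r$ be the least $r\ge0$ with $S2^r\ge n$.

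Start from $L=G$. In stage $r=0,\ldots,\bar r-1$, put $\beta=2^{-r}$ and $t=\lceil S/(\beta K)\rceil\le n$. While some point of $L$ is covered with probability greater than $1/t$ under $\mu_{\beta,L}$, move that point from $L$ to $L_r$. After all stages, let $L_{\bar r}=L$.

At the end of stage $r$, inequality \eqref{eq:entropy} gives
\begin{equation}\label{eq:Z}
\ln\bigl|\F|_L\bigr|\le\ln Z_\beta(L)=H(\mu_{\beta,L})+\beta\,\E|A|\le2\beta K.
\end{equation}
The layer $L_{r+1}$ is a subset of this $L$, which proves the trace bound.

\textbf{Layer sizes.} Removing a point multiplies the terms containing it by $e^{-\beta}$. Merging equal traces only decreases the sum further. Each removal therefore lowers $\ln Z_\beta$ by at least $(1-e^{-\beta})/t\ge\beta/(2t)$. If $t=1$, nothing is removed. Otherwise $t\le2S/(\beta K)$, so
\[
|L_r|\le\frac{4S}{\beta^2K}\ln Z_\beta(L),
\]
with $L$ taken at the start of the stage. For $r=0$, we have $\ln Z_1(G)\le K(1+\ln(n+1))$. For $r\ge1$, inequality \eqref{eq:Z} for the preceding stage gives $\ln Z_\beta(L)\le\ln Z_{2\beta}(L)\le4\beta K$, so $|L_r|\le16S2^r$. Finally, $|L_{\bar r}|\le n\le S2^{\bar r}$.\hfill$\square$

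\subsection{Proof of Theorem~\ref{thm:upper}}\label{proof:upper}
Write $n=n_0$ and $\gamma_0=\eps^{1-\alpha}/a$. Then
\[
\eps\le\gamma_0<1,\qquad M(\gamma_0)=a\eps^\alpha=\eps/\gamma_0,\qquad 2d\le n\eps\gamma_0=\Ot(d).
\]

\textbf{Excess error.} For every $\gamma>0$, we have $P\{h\ne f^\star\}\le M(\gamma)+\exc(h)/\gamma$. Taking $\gamma=\exc(h)^{1-\alpha}/a$, or $\gamma\downarrow0$ if $\exc(h)=0$, gives $P\{h\ne f^\star\}\le2a\exc(h)^\alpha$. Under this condition, the standard passive bound \cite[Lemma~3.1]{survey} states that, for $n\ge n_0$ and $c_0$ large enough, with probability at least $1-\delta/4$,
\[
\exc(h)\le\max\bigl\{2(R(h)-R(f^\star))/n,\ \eps\bigr\}\qquad\text{for all }h\in\C.
\]
The final value of $D$ is at most $\eps n/2$. Together with Proposition~\ref{prop:erm}, this proves the accuracy claim.

\textbf{Reliability levels.} Put $w_i=w(X_i)$, $\gamma_j=2^j\gamma_0$, and $J=\lceil\log_2(1/\gamma_0)\rceil$, so that $\gamma_J<2$. Partition the indices into
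\[
G_0=\{i:w_i\le\gamma_0\},\qquad G_j=\{i:\gamma_{j-1}<w_i\le\gamma_j\}\quad(1\le j\le J).
\]
Since $nM(\gamma_j)\ge1$, inequality \eqref{eq:chernoff} gives $|G_j|=\Ot(nM(\gamma_j))$ for all $j$ with probability at least $1-\delta/8$.

Let $A_h=\{i:h(X_i)\ne f^\star(X_i)\}$ and $W(h)=\sum_{i\in A_h}w_i$. Given the pool,
\[
R(h)-R(f^\star)=\sum_{i\in A_h}Y_if^\star(X_i)
\]
is a sum of independent signs with total mean $W(h)$. Also $|A_h|\le|G_0|+W(h)/\gamma_0$. Put $\lambda=\ln(8(n+1)^d/\delta)$. Hoeffding's inequality and Sauer's lemma show that, with probability at least $1-\delta/8$, every $h\in\C$ satisfies
\[
W(h)\le R(h)-R(f^\star)+\sqrt{2\lambda|G_0|}+\sqrt{2\lambda W(h)/\gamma_0}.
\]
The last term is at most $W(h)/2+\lambda/\gamma_0$. Since $\lambda=\Ot(n\eps\gamma_0)$ and $|G_0|=\Ot(n\eps/\gamma_0)$,
\[
W(h)\le2\bigl(R(h)-R(f^\star)\bigr)+\Ot(n\eps).
\]

Assume these two events, and consider a round at whose start the invariant of Proposition~\ref{prop:erm} holds. In every round $D>\eps n/2\ge1$. Hence $W(h)=\Ot(D)$ for all $h\in V$. For $j\ge1$, all members of
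\[
\F_j=\{A_h\cap G_j:h\in V\}\cup\{\varnothing\}
\]
therefore have size at most some $K_j$ with $D\le K_j=\Ot(D/\gamma_j)$.

\textbf{An admissible comparison design.} Set $p_i=1$ on $G_0$, at cost $\Ot(d/\gamma_0^2)$. Each other level will be kept whole or divided by Proposition~\ref{prop:layers}. Either way, there are at most $N=J(\lceil\log_2n\rceil+1)=\Ot(1)$ resulting cells. Put $\tau=D/(8N)$ and $u=\ln(2N/\delta')$.

For a cell $L\subseteq G_j$, write $\lambda_L=\ln|\F_j|_L|$. If $\lambda_L=0$, all of $V$ agrees with $f^\star$ on $L$, and we set $p_i=0$ there. Otherwise $\lambda_L\ge\ln2$, and we use the common rate
\begin{equation}\label{eq:rate}
p_L=\min\Bigl\{1,\frac{3K_j(\lambda_L+u)}{\tau^2}\Bigr\}=\Ot\Bigl(\frac{\lambda_L}{\gamma_jD}\Bigr).
\end{equation}
Round each rate up to a multiple of $1/n$. This adds at most one to the total cost.

Let $\xi_i$ indicate a request. For any label vector $\bm y$ and any $A\in\F_j|_L$, the sum
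\[
\sum_{i\in A}(\xi_i/p_L-1)\,y_if^\star(X_i)
\]
vanishes if $p_L=1$. Otherwise its terms are independent, centered, and bounded by $1/p_L$, and its variance is at most $K_j/p_L$. Because $\tau\le K_j$, Bernstein's inequality bounds the probability that its absolute value exceeds $\tau$ by
\[
2\exp\bigl(-p_L\tau^2/(3K_j)\bigr)\le2e^{-\lambda_L-u}.
\]
A union bound over traces and cells shows that, with probability at least $1-\delta'$, the estimate $\widetilde R(h)-\widetilde R(f^\star)$ is within $D/8$ of $R(h)-R(f^\star)$ for all $h\in V$. Subtracting two such estimates proves \eqref{eq:admissible}.

\textbf{Cost of one level.} If $G_j$ is kept whole, then $\lambda_{G_j}=\Ot(d)$ by Sauer's lemma. By \eqref{eq:rate} and $D>\eps n/2$, its cost is $\Ot(dM(\gamma_j)/(\gamma_j\eps))$.

If $\st<\infty$, we may instead apply Proposition~\ref{prop:layers} to $\F_j$ with $s=\st$. Its hypothesis holds because indices whose singletons are all traces give distinct points forming a star centered at $f^\star\in\C$. The layer $L_0$ costs at most $|L_0|=\Ot(\st)$. Each later layer costs
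\[
\Ot(2^r\st)\cdot\Ot\Bigl(\frac{K_j2^{-r}}{\gamma_jD}\Bigr)=\Ot(\st/\gamma_j^2).
\]
Choose the cheaper option for each level.

\textbf{The worst level.} Put $\kappa=\alpha/(1-\alpha)$, $v=\gamma_j/\gamma_0\ge1$, and $v_1=(a\eps^\alpha)^{-1/\kappa}$. Then $M(\gamma_j)=(\eps/\gamma_0)\min\{v,v_1\}^\kappa$, so the cost of the level is
\[
\Ot\Bigl(\gamma_0^{-2}\min\Bigl\{\frac{d\min\{v,v_1\}^\kappa}{v},\ \frac{\st}{v^2}\Bigr\}\Bigr).
\]
If $\alpha\le1/2$, then $\kappa\le1$ and the first entry is at most $d$. If $\alpha>1/2$, that entry is at most $dv_1^{\kappa-1}=d(a^{1/\alpha}\eps)^{1-2\alpha}$. In this case the minimum is also at most the weighted geometric mean
\[
(dv^{\kappa-1})^{2-2\alpha}(\st/v^2)^{2\alpha-1}=d(\st/d)^{2\alpha-1}.
\]
Since $\gamma_0^{-2}=a^2\eps^{2\alpha-2}$ and $Q\ge d/\gamma_0^2$, the comparison design costs $\Ot(Q)$. The algorithm's design costs no more.

By \eqref{eq:chernoff}, with probability at least $1-\delta/4$, every round requests at most $2\sum_ip_i+\ln(1/\delta')$ labels. There are $T=\Ot(1)$ rounds. The failure probabilities used above sum to $\delta$.\hfill$\square$

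\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}
The assumptions imply $\eps\le1/(20k)$, so $B\ge1$ and $B\ge1/(40k\eps)$. The number of features is $bm\le2k^6\ln(n+1)\le2\eps^{1-2\alpha}$.

A shattered set must admit the all-positive labeling and hence lies in one block. Thus $d\le2k\log_2(bm+1)=O(k\ln(1/\eps))$. Let $\C_i=\{h_{i,A}:|A|\le2k\}$. Viewed as functions into $\mathbb F_2$, its members lie in a linear space of dimension at most $bm$. The differences between the witnesses of a star and its center are linearly independent. Hence $\C_i$ has star number, and VC dimension, at most $bm$.

\textbf{Finding the block with an unlimited pool.} Fix any $P\in\TN(a,\alpha)$. The instance space is finite, so almost surely every sampled point recurs infinitely often, with conditionally independent labels. We use disjoint parts of the pool for the initial points, their copies, and the final learning step.

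Put $\gamma_0=(\eps/2)^{1-\alpha}/a\ge\eps/2$, $J=\lceil\log_2(1/\gamma_0)\rceil$, and $\gamma_j=2^j\gamma_0$ for $0\le j<J$. At scale $j$, take
\[
N_j=\lceil4J\gamma_j\ln(4/\delta)/\eps\rceil=\Ot(\gamma_j/\eps)
\]
fresh points. For each, request labels of up to $\lceil8u/\gamma_j^2\rceil$ copies. Stop after $l$ labels if their sum has absolute value at least $\sqrt{2lu}$, and \emph{certify} its sign.

By Hoeffding's inequality, some $u=O(\ln(1/(\eps\delta)))$ ensures that, with probability at least $1-\delta/4$, every such partial sum differs from its mean by less than $\sqrt{2lu}$. On this event all certified signs agree with $f^\star$, and every scale-$j$ point with $w(x)>\gamma_j$ is certified. A scale-$j$ point uses at most $\lceil8u/\max\{w(x),\gamma_j\}^2\rceil$ labels.

Since $\alpha>1/2$, condition \eqref{eq:tn} gives $M(v)\le a^{1/\alpha}v\le a^2v$. Therefore
\[
\E\max\{w(X),\gamma_j\}^{-2}\le1+\int_{\gamma_j}^1\frac{2M(v)}{v^3}\,dv\le\frac{3a^2}{\gamma_j}.
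\]
The label bounds of all sampled points thus have expected sum $\Ot(a^2/\eps)$. They are independent, and each is at most $\Ot(\gamma_0^{-2})=\Ot(a^2/\eps)$. By \eqref{eq:chernoff}, their sum is $\Ot(a^2/\eps)$ with probability at least $1-\delta/4$.

Suppose the all-negative classifier has excess error greater than $\eps$. Points with $w\le\gamma_0$ contribute at most $\gamma_0M(\gamma_0)=\eps/2$. Some interval $(\gamma_j,2\gamma_j]$ of reliabilities therefore contributes at least $\eps/(2J)$, and
\[
P\{f^\star(X)=+1,\ w(X)>\gamma_j\}\ge\frac{\eps}{4J\gamma_j}.
\]
Scale $j$ samples such a point with probability at least $1-\delta/4$.

If no point is certified positive, return the all-negative classifier. Otherwise a certified positive point identifies a block $i$ with $f^\star\in\C_i$. Apply Theorem~\ref{thm:upper} to $\C_i$ with confidence parameter $\delta/4$. This takes $\Ot(a^2\eps^{2\alpha-2}bm)=\Ot(a^2/\eps)$ further labels. The four failure probabilities sum to $\delta$, which proves the bound on $\Lambda_\infty$.

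\textbf{Reduction to testing with a finite pool.} Let $X$ be uniform, and flip the label $f^\star(X)$ independently with probability $1/4$. Then $w\equiv1/2$, so \eqref{eq:tn} holds for $a\ge2$. Put $q_0=\lfloor k^2/10^4\rfloor$. Suppose that a learner with pool size $n$ and at most $Bq_0/20$ requests succeeds with probability at least $3/4$ for every $f^\star\in\C$. We derive a contradiction. This suffices, because $Bq_0/20=\Omega(k/\eps)$. We may assume that no index is requested twice.

Let $\mathbb P_0$ be the law of the interaction when $f^\star\equiv-1$. Some block $i$ receives at most $q_0/20$ requests in expectation under $\mathbb P_0$. Fix this block. Let $\mathbb P_1$ be the law when $f^\star=h_{i,A}$ and $A$ contains each feature independently with probability $p=1/(bk)$. Then $\E|A|=k$, and $k/2\le|A|\le2k$ with probability at least $0.95$.

For such an $A$, let $a_g$ count its features with first coordinate $g$. The positive fraction of block $i$ is
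\[
\frac12\Bigl(1-\prod_{g=1}^b\bigl(1-2a_g/m\bigr)\Bigr)\ge\frac{1-e^{-1/k}}2\ge\frac1{4k}.
\]
Hence $P\{f^\star=+1\}\ge1/(4kB)\ge5\eps$. A successful output $\widehat h$ differs from $f^\star$ on mass at most $2\eps$. The event $E=\{P(\widehat h=+1)>2\eps\}$ therefore satisfies
\[
\mathbb P_0(E)\le0.25,\qquad \mathbb P_1(E)\ge0.7.
\]
From now on, halt the learner just before any $(q_0+1)$st request in block $i$. Let $E'$ be the event that it is halted or finishes with $E$. Markov's inequality gives $\mathbb P_0(E')\le0.3$, while $\mathbb P_1(E')\ge0.7$. It is enough to show that the halted laws satisfy $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le0.15$.

\textbf{Every small subset of the pool is diffuse.} Put $t=\lceil\log_3(100k)\rceil$ and $x=k^2\ln(n+1)$, so that $100k\le3^t\le300k$. Fix an ordered tuple of $l\le q_0$ distinct pool indices. Their second coordinates $z^1,\ldots,z^l$ are independent and uniform on $[m]^b$. Call a feature \emph{heavy} if it occurs in at least $t$ of them. Let $\deg(\xi)$ count the occurrences of feature $\xi$ among $z^1,\ldots,z^{l-1}$.

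For each $g\in[b]$, the number of heavy features with first coordinate $g$ lies in $[0,q_0]$ and has mean at most $m(q_0/m)^t\le m9^{-t}$. The variable $3^{\min\{\deg(g,z^l_g),t\}}$ lies in $[0,3^t]$ and has mean at most $(1+2/m)^{q_0}\le3/2$. Different values of $g$ are independent. By \eqref{eq:chernoff}, except with probability $2e^{-x}$,
\begin{align}
\#\{\text{heavy features}\}&\le2bm9^{-t}+q_0x,\label{eq:heavy}\\
\sum_{\xi\in\phi(z^l)}3^{\min\{\deg(\xi),t\}}&\le3b+3^tx\le4b.\label{eq:light}
\end{align}
The last step uses $k\ge300$. There are at most $(n+1)^{q_0}$ tuples. With probability at least $0.95$, both inequalities hold for all of them. The pool has the same law under $\mathbb P_0$ and $\mathbb P_1$ and is independent of $A$. Condition on such a pool and on the learner's random seed.

\textbf{Suppressing repeated features.} Define an intermediate law $\mathbb P_\dagger$ by drawing $A$ as before and changing the answers in block $i$. At a request there, call a feature of the requested point \emph{live} if it has occurred in fewer than $t$ of the requests in that block, including the current one. Compute the parity using only the live features in $A$, and then flip the label with probability $1/4$.

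Which features are live depends only on the requested indices. For a fixed history, changing whether $\xi\in A$ changes at most $\min\{n_\xi,t\}$ of the noiseless answers, where $n_\xi$ counts the answered requests in block $i$ that contain $\xi$. Each such change multiplies the likelihood by at most three. The prior is a product law, so for every history and every feature,
\begin{equation}\label{eq:posterior}
\mathbb P_\dagger\{\xi\in A\mid\text{history}\}\le p\,3^{\min\{n_\xi,t\}}.
\end{equation}

\textbf{Comparison with the null law.} By \eqref{eq:posterior} and \eqref{eq:light}, the next noiseless answer in block $i$ is positive with conditional probability $\theta\le4pb=4/k$. The observed label is positive with probability $1/4+\theta/2$ under $\mathbb P_\dagger$ and $1/4$ under $\mathbb P_0$. The KL divergence between these laws is at most their $\chi^2$ divergence, which is $4\theta^2/3\le22/k^2$. Requests in other blocks contribute zero. The chain rule and Pinsker's inequality give
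\[
\operatorname{TV}(\mathbb P_\dagger,\mathbb P_0)\le\sqrt{11q_0/k^2}\le0.05.
\]

\textbf{Comparison with the true mixture.} Couple $\mathbb P_\dagger$ and $\mathbb P_1$ using the same set $A$ and the same label flips. The interactions agree unless a requested point in block $i$ has a feature in $A$ that is no longer live. Such a feature is heavy for the final tuple of block-$i$ requests under $\mathbb P_\dagger$. Applying \eqref{eq:posterior} to the final history and using \eqref{eq:heavy},
\[
\operatorname{TV}(\mathbb P_\dagger,\mathbb P_1)\le p3^t\bigl(2bm9^{-t}+q_0x\bigr)
\le\frac{2k}{3^t}+\frac{300q_0x}{b}\le0.02+0.03.
\]
Adding the two distances and the probability of an exceptional pool gives $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le0.15$, the required contradiction.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:exp}}\label{proof:exp}
Apply Theorem~\ref{thm:lower} with $k=\lfloor\eps^{-\zeta}\rfloor$ and pool size $\bar n=\lfloor\exp(\eps^{-\zeta})\rfloor-1$. Its condition holds because $k^6\ln(\bar n+1)\le\eps^{-7\zeta}=\eps^{1-2\alpha}$. The resulting class has $d=\Ot(k)$, so $n_0\le\bar n$ for small $\eps$. Also $Q\le a^2d/\eps$. For $n_0\le n\le\bar n$, monotonicity and Theorem~\ref{thm:upper} give
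\[
ck/\eps\le\Lambda_{\bar n}\le\Lambda_n\le\Lambda_{n_0}=\Ot(d/\eps)=\Ot(k/\eps).
\]
This proves both $d=\widetilde\Theta(\eps^{-\zeta})$ and the stated label complexity.\hfill$\square$

\section{Detailed comparisons with prior work}
Table~\ref{tab:compare} lists the general guarantees under Tsybakov noise. For a class with infinite star number, the disagreement-based bound equals the passive one. Theorem~\ref{thm:upper} improves it by a factor of order $\eps^{-\min\{\alpha,1-\alpha\}}$ at the same pool size, for fixed $a$.

\begin{table}[H]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Unlabeled examples & Labels\\\midrule
Passive learning \cite{mn} & $n_0$ & $a\eps^{\alpha-2}d$\\
Disagreement-based learning \cite{survey,hy} & $n_0$ & $a^2\eps^{2\alpha-2}d\min\{\st,1/(a\eps^\alpha)\}$\\
Repeated queries \cite{hy} & unrestricted & $Q$\\
Theorem~\ref{thm:upper} & $n_0$ & $Q$\\\midrule
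Class of Corollary~\ref{cor:exp} & unrestricted & at most $1/\eps$\\
Class of Corollary~\ref{cor:exp} & up to $\exp(\eps^{-\zeta})-1$ & at least $d/\eps$\\
\bottomrule
\end{tabular}
\caption{Pool sizes and label bounds, with logarithmic factors omitted.}
\label{tab:compare}
\end{table}

\end{document}
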